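# A short proof that two formulations of the matrix bid auction are equally strong

Claude

*Autonomous unpublished manuscript*

**Abstract**

The winner determination problem of the matrix bid auction has a compact assignment formulation and an exponentially large set packing formulation. Goossens and Spieksma proved that their LP-relaxations are equally strong, and that one has an integral optimal solution if and only if the other does. We give a short, self-contained proof of this theorem, for arbitrary rankings and arbitrary real bids. It rests on one observation: in each bidder's part of a fractional assignment, the topmost positive entries of the columns form a bundle, and this bundle can be subtracted.

*Keywords:* Combinatorial auction; Matrix bids; Winner determination; LP-relaxation; Decomposition

## 1. Introduction

A combinatorial auction lets buyers bid on bundles of items. Since there are exponentially many bundles, it is natural to look for compact ways of stating bids. Day [1] proposed the *matrix bid* for this purpose (see also Day and Raghavan [2]).

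Let $G$ be a set of $m$ items and $B$ a set of bidders. Bidder $j$ orders the items strictly, and $r_{ij}\in\{1,\dots,m\}$ denotes the position of item $i$ in this order. For $1\le k\le r_{ij}$, the bidder names a real number $b_{ijk}$, possibly negative, to be paid for item $i$ if it comes $k$th in the bundle received. Writing $k(i,j,S)$ for the position of $i$ within $S\subseteq G$ in the order of bidder $j$, the bid on $S$ is

$$b_j(S)=\sum_{i\in S} b_{i,j,k(i,j,S)}. \tag{1}$$

For example, a bidder who orders three items as $p,q,w$ bids $b_{p,j,1}+b_{w,j,2}$ on $\{p,w\}$. The winner determination problem asks for pairwise disjoint bundles, one for each bidder and possibly empty, with the largest total bid.

### 1.1. Motivation

Day and Raghavan [2] solve this problem with an assignment formulation, whereas Goossens and Spieksma [3] apply branch-and-price to a set packing formulation. Theorem 3 of [3] shows that both approaches start from the same LP bound. Its proof, the only one we know of in the literature, uses a procedure that grows bundles one item at a time, shifting weight from smaller bundles to larger ones. One must then keep account of all weight added and removed to see that the procedure terminates, and check feasibility and the objective value afterwards.

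Constraints like the ordering constraints of the assignment formulation are well understood in other settings. Möhring et al. [4] survey results on them in project scheduling. Bärmann et al. [5] treat them through total unimodularity, under the name staircase compatibility. Bärmann and Schneider [6] shorten that proof with the method of Zuckerberg [7], which represents each variable by a subset of the unit interval. These techniques could be adapted to matrix bids. The first passes through a change of variables and the integrality theorem for totally unimodular systems. The second constructs a system of intervals and recovers the weights of the bundles as measures.

### 1.2. Our contribution

We prove the theorem of Goossens and Spieksma by removing one whole bundle at a time. The argument stays in the original variables, uses no outside result, and handles fractional and integral solutions together. Section 2 states the formulations, and Section 3 contains the proof.

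What we offer is the proof, not a new polyhedral fact. Subtracting an integral solution until an entry vanishes is the familiar device behind the decomposition of doubly stochastic matrices (Birkhoff [8]) and of network flows (Ford and Fulkerson [9]). Moreover, for integral matrices, Lemma 1 below is a form of the classical correspondence between Gelfand–Tsetlin patterns and semistandard tableaux (see Stanley [10, Section 7.10]). In that language, our step deletes the first column of a tableau.

## 2. Mathematical formulations

We state the two LP-relaxations directly. In the assignment formulation, $x_{ijk}$ is the extent to which bidder $j$ receives item $i$ in position $k$. We let $k$ run from $1$ to $m$, and put $b_{ijk}=0$ for $k>r_{ij}$.

maximize

$$\sum_{j\in B}\sum_{i\in G}\sum_{k=1}^m b_{ijk}x_{ijk} \tag{2}$$

subject to

$$\sum_{j\in B}\sum_{k=1}^m x_{ijk}\le 1 \qquad \forall i\in G, \tag{3}$$

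$$\sum_{i\in G} x_{ijk}\le 1 \qquad \forall j\in B,\ \forall k, \tag{4}$$

$$\sum_{l:\,r_{lj}\le r_{ij}} x_{ljk}\ \le \sum_{l:\,r_{lj}< r_{ij}} x_{l,j,k-1} \qquad \forall i\in G,\ \forall j\in B,\ \forall k\ge 2, \tag{5}$$

$$x\ge 0,\qquad x_{ijk}=0 \text{ whenever } k>r_{ij}. \tag{6}$$

This is the relaxation of (2)–(6) in [3], padded with variables fixed at zero. The padding has no effect, since the left-hand side of (5) vanishes for $k>r_{ij}$.

In the set packing formulation, $y(S,j)$ is the extent to which bidder $j$ receives bundle $S$.

maximize

$$\sum_{j\in B}\sum_{S\subseteq G} b_j(S)\,y(S,j) \tag{7}$$

subject to

$$\sum_{j\in B}\sum_{S\ni i} y(S,j)\le 1 \qquad \forall i\in G, \tag{8}$$

$$\sum_{S\subseteq G} y(S,j)\le 1 \qquad \forall j\in B, \tag{9}$$

$$y\ge 0. \tag{10}$$

By (4) and (9), no variable exceeds 1. Hence the integral solutions of these programs are exactly the solutions of the two binary formulations. Both feasible regions are bounded and contain $0$, so both optima exist.

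## 3. Decomposing an assignment into bundles

### 3.1. A single bidder

Fix a bidder $j$, number the items $1,\dots,m$ in this bidder's order, and drop the index $j$. The bidder's variables form an $m\times m$ matrix $x$, with a row for each item and a column for each position. Constraints (5) become

$$x_{1k}+\dots+x_{ik}\ \le\ x_{1,k-1}+\dots+x_{i-1,k-1} \qquad \forall i\ge1,\ \forall k\ge 2. \tag{11}$$

Call a matrix *ordered* if it is non-negative and satisfies (11). For a bundle $S=\{i_1<\dots<i_s\}$, let $E(S)$ be the matrix with ones at $(i_1,1),\dots,(i_s,s)$ and zeros elsewhere.

**Lemma 1.** *A matrix is ordered if and only if it is a non-negative combination of matrices $E(S)$ with $S\neq\emptyset$. For an integral ordered matrix, the coefficients can be chosen integral.*

**Proof.** If the $k$th item of $S$ is among the first $i$ items, then its $(k-1)$th item is among the first $i-1$. So each $E(S)$ is ordered, and so is any non-negative combination of these matrices.

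For the converse we use induction on the number of positive entries, the zero matrix being the empty combination. Let $x\ne0$ be ordered, and call the topmost positive entry of each non-zero column its *pivot*. If column $k\ge2$ has its pivot in row $i$, then by (11) column $k-1$ has a pivot above row $i$. Hence the pivots occupy exactly the positions of the ones in $E(S)$, for some $S\ne\emptyset$. Let $\varepsilon$ be the smallest pivot, and put

$$x'=x-\varepsilon E(S).$$

Then $x'$ is non-negative, has fewer positive entries than $x$, and still satisfies (11):

- If the left-hand side of (11) is zero for $x$, it stays zero, and the right-hand side stays non-negative.
- Otherwise the left-hand side contains the pivot of column $k$ and drops by $\varepsilon$, while the right-hand side drops by at most $\varepsilon$.

Now apply the induction hypothesis to $x'$. If $x$ is integral, then so are $\varepsilon$ and $x'$. □

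As an illustration, with the pivots in bold,

$$\begin{pmatrix}\mathbf 3&0&0\\3&\mathbf 1&0\\0&2&\mathbf 1\end{pmatrix}\to\begin{pmatrix}\mathbf 2&0&0\\3&0&0\\0&\mathbf 2&0\end{pmatrix}\to\begin{pmatrix}0&0&0\\\mathbf 3&0&0\\0&0&0\end{pmatrix}\to 0$$

decomposes the first matrix as $E(\{1,2,3\})+2E(\{1,3\})+3E(\{2\})$.

### 3.2. Comparing the formulations

Write $x_j$ for the matrix of bidder $j$, and $E_j(S)$ for the matrix of $S$ in the order of bidder $j$, with $E_j(\emptyset)=0$. The two sets of variables are linked by

$$x_j=\sum_{S\subseteq G} y(S,j)\,E_j(S)\qquad \forall j\in B. \tag{12}$$

**Theorem 1** (Goossens and Spieksma [3, Theorem 3]). *The map $y\mapsto x$ given by (12) sends the feasible solutions of (7)–(10) onto those of (2)–(6), sends the integral feasible solutions onto the integral feasible solutions, and preserves the objective value. In particular, the two LP-relaxations have the same optimal value, and one has an integral optimal solution if and only if the other does.*

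(The statement printed in [3] names the assignment formulation twice in its second sentence. The equivalence above is what is proved there.)

**Proof.** The matrix $E_j(S)$ has a single one in the row of each item of $S$, and a single one in each of the columns $1,\dots,|S|$. Together with (1), this shows that any $x$ and $y$ linked by (12) satisfy

$$\sum_k x_{ijk}=\sum_{S\ni i}y(S,j),\qquad \sum_i x_{ijk}=\sum_{|S|\ge k}y(S,j),\qquad \sum_{i,k}b_{ijk}x_{ijk}=\sum_S b_j(S)\,y(S,j).$$

By the first identity, (3) is equivalent to (8). By the third, the objective values agree.

Let $y$ be feasible, and define $x$ by (12). Then (4) follows from (9) and the second identity, (5) follows from Lemma 1, and (6) holds for each $E_j(S)$ and hence for $x$. So $x$ is feasible, and it is integral if $y$ is.

Conversely, let $x$ be feasible. Lemma 1, applied to each bidder, gives $y\ge0$ satisfying (12) with $y(\emptyset,j)=0$, and $y$ is integral if $x$ is. By the second identity, (9) is just (4) for $k=1$. So $y$ is feasible. □

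The proof is constructive, and the solution it produces is sparse.

**Corollary 1.** *Given a feasible solution $x$ of (2)–(6), one can compute a feasible solution $y$ of (7)–(10) with the same value and with no more positive entries than $x$, using $O(m^3)$ arithmetic operations and comparisons per bidder.*

**Proof.** Each subtraction in Lemma 1 yields one bundle, takes $O(m)$ operations, and removes at least one of the bidder's at most $m(m+1)/2$ positive entries. Pivots only move downwards, so locating them takes $O(m^2)$ operations in total. □

## 4. Conclusion and further research

The two formulations are equally strong because the ordering constraints (5) force the pivots of a bidder's matrix to form a bundle, and continue to hold when that bundle is subtracted. All other constraints correspond through row and column sums.

Corollary 1 turns any feasible solution of the compact relaxation into a short list of columns for the set packing formulation. Whether these columns are a useful starting point for the branch-and-price algorithms of [3] is a computational question that we have not examined.
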